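# SHARP LOCAL RATES OF A HYBRID METHOD FOR NCP: ONE DEGENERATE INDEX CAN DESTROY SUPERLINEAR CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid method of Zhou and Ou for nonlinear complementarity problems takes smoothed Levenberg–Marquardt steps whose damping is halved or doubled by a ratio test. It was stated to converge superlinearly under a nonsingularity condition, without strict complementarity. We show that this is false and determine what holds instead. For $C^2$ data, an infinite run converging to such a solution either has error $2^{-k^2/2+O(k)}$ or converges only linearly. Strict complementarity forces the first case. For every choice of the parameters, the second case occurs on a strongly monotone linear problem with three variables and one degenerate index, from an open set of starting points that accumulates at the solution. For nonexpansive $C^2$ mappings with a small modulus $m$ of strong monotonicity, and acceptance parameter at most $0.95$, the worst asymptotic convergence factor is $1-\Theta(m^2)$. The results extend to any fixed update factor in place of 2.

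AMS Mathematics Subject Classification: 90C33, 90C30, 65H10.

*Key words and phrases*: nonlinear complementarity problem, ODE-based method, Levenberg–Marquardt method, degenerate solution, convergence rate, lower bound.

## 1. Introduction

Given a continuously differentiable mapping $F:R^n\to R^n$, the problem NCP(F) asks for a point $x$ with
$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1.1}$$
An index $i$ is *degenerate* at a solution $x^*$ if $x_i^*=F_i(x^*)=0$. A solution with no such index is *strictly complementary*. See Ref[2] for theory and applications.

Methods based on the Fischer–Burmeister function are valued because degeneracy need not slow them down. If the generalized Jacobians at the solution are nonsingular, the smoothing Newton method of Kanzow and Pieper[3] and the smoothing trust region method of Yang and Qi[4] converge superlinearly. So does the Levenberg–Marquardt method of Facchinei and Kanzow[5], provided that its damping tends to zero. For smooth equations, damping tied to the residual gives quadratic convergence even under an error bound, see Refs[6-8]. In these Levenberg–Marquardt results, however, the decay of the damping is assumed or is built into its formula.

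An older practice multiplies or divides the damping by a constant according to the success of the last step. It goes back to Marquardt[9], and a rule of this type was analyzed for smooth problems by Osborne[10]. Zhou and Ou[1], starting from the ODE-based methods of Ref[11], combined such a rule with smoothing and a line search, so that each iteration solves one linear system. A ratio test and a line search are also combined in the recent Ref[12]. Theorem 5.5 of Ref[1] asserts superlinear convergence without strict complementarity. Safeguarded Newton-type methods are known to be able to lose their local guarantees at nonisolated solutions, see Ref[13]. We know of no earlier example in which this damping rule loses superlinear convergence on a strongly monotone complementarity problem.

We construct such examples and determine how slow they can be. For the method of Ref[1] with $C^2$ data, our results are the following.

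- An infinite run converging to a solution with nonsingular generalized Jacobians either has error $2^{-k^2/2+O(k)}$ or is only linearly convergent. In particular, it is never quadratically convergent. The first case holds under strict complementarity and when $n=1$ (Theorems 4.2 and 4.3).
- For all parameter values, the second case occurs on a strongly monotone linear problem with one degenerate index (Theorem 6.1). Lemma 5.4 and Theorem 5.5 of Ref[1] are false as stated (Remark 6.1).
- If $F$ is nonexpansive and strongly monotone with modulus $m$, the asymptotic factor is at most $1-cm^2$. For small $m$ and acceptance parameter $r\le0.95$, it can be as large as $1-Cm^2$ already for $n=2$ (Theorems 4.4 and 6.2). Thus each further digit can cost order $m^{-2}$ iterations, however close the iterate is to the solution.

At a degenerate index, the curvature omitted by the Gauss–Newton model need not vanish with the residual. In our examples it dominates, and the time step oscillates forever around the stability limit of an explicit gradient step. This resembles the "edge of stability" observed in Ref[14]. The main difficulty is to exclude a lucky step that removes the oscillation, which we do by a nonresonance argument.

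Sections 2 and 3 give the notation and the algorithm. Section 4 proves the convergence rates. Section 5 constructs a region of slow convergence, and Section 6 gives the examples.

## 2. Preliminaries

For $\varepsilon\ge0$ let
$$\varphi_\varepsilon(a,b)=\varrho-a-b,\qquad \varrho=\sqrt{a^2+b^2+2\varepsilon}.$$
Let $\Phi_\varepsilon(x)$ have components $\varphi_\varepsilon(x_i,F_i(x))$, and put $\psi_\varepsilon=\frac12\|\Phi_\varepsilon\|^2$. We omit the subscript when $\varepsilon=0$. The zeros of $\Phi$ are the solutions of (1.1), and $\|\Phi_\varepsilon-\Phi\|\le\kappa\sqrt\varepsilon$ with $\kappa=\sqrt{2n}$.

For $\varrho>0$, differentiation gives
$$\nabla\varphi_\varepsilon=\Big(\frac a\varrho-1,\ \frac b\varrho-1\Big)^T,\quad \varphi_\varepsilon=(a,b)\nabla\varphi_\varepsilon+\frac{2\varepsilon}{\varrho},\quad |\varphi_\varepsilon|\,\|\nabla^2\varphi_\varepsilon\|\le1+\sqrt2. \tag{2.1}$$
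Uniformly for $a\ge\frac12$, $|b|\le1$ and $\varepsilon\le1$, we also have
$$\varphi_\varepsilon=-b+O(b^2+\varepsilon),\qquad \nabla\varphi_\varepsilon=(0,-1)^T+O(|b|+\varepsilon). \tag{2.2}$$

Let $\partial_C\Phi(x)$ be the set of matrices whose $i$th row belongs to the Clarke subdifferential $\partial\Phi_i(x)$ for each $i$. These matrices, and $\Phi'_\varepsilon(x)$ for $\varepsilon>0$, have rows of the form
$$(a_i-1)e_i^T+(b_i-1)\nabla F_i(x)^T,\qquad a_i^2+b_i^2\le1. \tag{2.3}$$
At a degenerate index, $\partial\Phi_i(x^*)$ consists of all such rows, by the chain rule for a convex outer function[15]. We call a solution $x^*$ **regular** if every matrix in $\partial_C\Phi(x^*)$ is nonsingular. This is the condition used in Ref[1].

**Lemma 2.1.** Suppose that $\|F'(x)\|\le L$ and $d^TF'(x)d\ge m\|d\|^2$ for all $d$, where $m>0$. Then every matrix $V$ with rows (2.3) satisfies $\|V^{-1}\|\le2(1+L)/m$.

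*Proof.* Divide the $i$th component of $-Vd$ by $2-a_i-b_i>\frac12$. This gives a vector $w$ with $\|w\|\le2\|Vd\|$, and $w_i$ is a convex combination of $d_i$ and $(F'd)_i$. Hence $(d-w)^T(F'd-w)\le0$, so $m\|d\|^2\le(1+L)\|d\|\|w\|$. □

If $F$ is strongly monotone, then (1.1) has a unique solution and $\psi$ has bounded level sets, see Ref[2]. By Lemma 2.1, that solution is regular.

**Notation.** Norms are Euclidean, and $e_i$ is the $i$th unit vector. We write $a_k\asymp b_k$ if $a_k/b_k$ eventually lies between two positive constants. The class $\mathcal F_m$ consists of the $C^2$ mappings, in any dimension, that satisfy the hypotheses of Lemma 2.1 everywhere with $L=1$.

## 3. Algorithm

We state the method of Ref[1] with a general update factor $q>1$.

**Algorithm STR**

**Step 0.** Fix $\eta,\mu,r,\rho\in(0,1)$, $\sigma\in(0,\frac12)$, $h_0>1$ and $x^0$. Put $\beta_0=\|\Phi(x^0)\|$, $C_0=(1+\mu)\beta_0$, $\varepsilon_0=(\mu\beta_0^2/(2C_0\kappa))^2$ and $k=0$.

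**Step 1.** With $R_k=\Phi_{\varepsilon_k}(x^k)$ and $J_k=\Phi'_{\varepsilon_k}(x^k)$, solve
$$(J_k^TJ_k+h_k^{-1}I)d_k=-J_k^TR_k.$$
Put $D_k=-R_k^TJ_kd_k$ and $Pred_k=\frac12\|R_k\|^2-\frac12\|R_k+J_kd_k\|^2$.

**Step 2.** The iteration is *successful* if
$$\psi_{\varepsilon_k}(x^k)-\psi_{\varepsilon_k}(x^k+d_k)\ge r\,Pred_k.$$
In that case put $\alpha_k=1$ and $h_{k+1}=qh_k$. Otherwise put $h_{k+1}=h_k/q$, and let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
$$\psi_{\varepsilon_k}(x^k)-\psi_{\varepsilon_k}(x^k+\alpha d_k)\ge\sigma\alpha D_k.$$

**Step 3.** Put $x^{k+1}=x^k+\alpha_kd_k$. Terminate if $\nabla\psi(x^{k+1})=0$.

**Step 4.** If
$$\|\Phi(x^{k+1})\|\le\max\{\eta\beta_k,\ \mu^{-1}\|\Phi(x^{k+1})-\Phi_{\varepsilon_k}(x^{k+1})\|\}, \tag{3.1}$$
put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and choose
$$0<\varepsilon_{k+1}\le\min\{(\mu\beta_{k+1}^2/(2C_0\kappa))^2,\ \varepsilon_k/4\}.$$
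Otherwise keep $\beta_k$ and $\varepsilon_k$. Increase $k$ and go to Step 1.

**Remark 3.1.** Ref[1] has $q=2$ and imposes one more upper bound on $\varepsilon_{k+1}$. Our results hold for every choice in Step 4, so they cover that version. A *run* is an infinite sequence generated by the algorithm.

Step 1 gives
$$D_k=\|J_kd_k\|^2+h_k^{-1}\|d_k\|^2,\qquad Pred_k=D_k-\tfrac12\|J_kd_k\|^2\in[\tfrac12D_k,D_k]. \tag{3.2}$$
Since $Pred_k\le\psi_{\varepsilon_k}(x^k)$, an iteration is successful whenever
$$\psi_{\varepsilon_k}(x^k+d_k)\le(1-r)\psi_{\varepsilon_k}(x^k). \tag{3.3}$$

**Lemma 3.1.** Whenever (3.1) holds, $\beta_{k+1}\le\max\{\eta,\frac12\}\beta_k$. For all $k$,
$$\eta\beta_k\le\|\Phi(x^k)\|\le2\beta_k,\qquad \sqrt{\varepsilon_k}\le\beta_k^2/\beta_0.$$
In particular, if $\|\Phi(x^1)\|\le\eta t\|\Phi(x^0)\|$ with $t\le1$, then $\sqrt{\varepsilon_k}\le t\|\Phi(x^k)\|$ for all $k\ge1$.

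*Proof.* By construction $\kappa\sqrt{\varepsilon_k}\le\mu\beta_k^2/(2C_0)$. This is at most $\mu\beta_k/2$ when $\beta_k\le\beta_0$, so the first assertion follows by induction. The lower bound on $\|\Phi(x^k)\|$ follows from Step 4. Between updates $\psi_{\varepsilon_k}$ decreases, whence $\|\Phi(x^k)\|\le\beta_k+2\kappa\sqrt{\varepsilon_k}\le2\beta_k$. In the last assertion we have $\beta_k\le\beta_1\le\eta t\beta_0$, so $\sqrt{\varepsilon_k}\le t\eta\beta_k$. □

**Lemma 3.2.** Suppose that for all large $k$ we have $\|J_k^{-1}\|\le N$, $\|J_k\|^2\le\Lambda$, and $\|\nabla^2\psi_{\varepsilon_k}\|\le\Lambda$ on $[x^k,x^k+d_k]$. Then for all large $k$,
$$\|\Phi_{\varepsilon_k}(x^{k+1})\|\le\Big(1-\frac{c_1}{\Lambda N^2}\Big)\|R_k\|,$$
where $c_1>0$ depends only on $r,\sigma,\rho,q$.

*Proof.* The step $\alpha d_k$, $\alpha\le1$, decreases $\psi_{\varepsilon_k}$ by at least $\alpha D_k-\frac12\Lambda\alpha^2\|d_k\|^2$. By (3.2), the iteration is successful if $h_k\le(1-r)/\Lambda$. Thus eventually $h_k\ge(1-r)/(q\Lambda)$. The singular value decomposition of $J_k$ gives
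$$D_k\ge\frac{\|R_k\|^2}{1+N^2/h_k},\qquad D_k\ge(N^{-2}+h_k^{-1})\|d_k\|^2.$$
As $\Lambda N^2\ge1$, it follows that
$$D_k\ge\frac{(1-r)\|R_k\|^2}{2q\Lambda N^2},\qquad \frac{D_k^2}{\|d_k\|^2}\ge\frac{\|R_k\|^2}{N^2}.$$
If $\alpha_k=1$, the decrease is at least $\min\{r/2,\sigma\}D_k$. Otherwise $\alpha_k/\rho$ was rejected, so $\alpha_k\ge\rho D_k/(\Lambda\|d_k\|^2)$, and the decrease is at least $\sigma\rho\|R_k\|^2/(\Lambda N^2)$. □

## 4. Local convergence

We write $z^k=x^k-x^*$ and use the following assumption.

**A.** $F$ is $C^2$, and the run converges to a regular solution $x^*$.

**Lemma 4.1.** Under Assumption A, $J_k$ and $J_k^{-1}$ are eventually bounded, $\|R_k\|\asymp\|\Phi(x^k)\|\asymp\|z^k\|$, and
$$z^k+d_k=(I+h_kJ_k^TJ_k)^{-1}z^k+O(\|z^k\|^2), \tag{4.1}$$
with a constant independent of $h_k$.

*Proof.* Lemma 3.1 gives $\sqrt{\varepsilon_k}=O(\|\Phi(x^k)\|^2)=O(\|z^k\|^2)$. By (2.3), $J_k$ is bounded and its limit points lie in $\partial_C\Phi(x^*)$. Hence $J_k^{-1}$ is eventually bounded.

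Next, $R_k=J_kz^k+O(\|z^k\|^2)$. At a nondegenerate index this is Taylor's formula. At a degenerate index it follows from the second identity in (2.1), because $2\varepsilon/\varrho\le\sqrt{2\varepsilon}$ and $F_i(x^k)=\nabla F_i(x^k)^Tz^k+O(\|z^k\|^2)$. This proves the norm equivalences. Substitution in Step 1 proves (4.1), since $\|(J_k^TJ_k+h_k^{-1}I)^{-1}J_k^T\|\le\|J_k^{-1}\|$. □

**Theorem 4.2.** Let Assumption A hold. Let $L$ bound $\|F'\|$ near $x^*$, and let $N$ bound $\|J_k^{-1}\|$ for large $k$. Then
$$\limsup_{k\to\infty}\frac{\|\Phi(x^{k+1})\|}{\|\Phi(x^k)\|}\le1-\frac{c_1}{7(1+L)^2N^2}. \tag{4.2}$$
Moreover, exactly one of the following holds.

(i) All but finitely many iterations are successful, $\|z^{k+1}\|\asymp q^{-k}\|z^k\|$, and $\|z^k\|=q^{-k^2/2+O(k)}$.

(ii) The sequence $\{h_k\}$ is bounded, and $\liminf\|z^{k+1}\|/\|z^k\|>0$.

*Proof.* For $\varepsilon>0$ and $x$ near $x^*$, (2.1) gives $\|\Phi'_\varepsilon\|\le2(1+L)$ and
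$$\|\nabla^2\psi_\varepsilon\|\le4(1+L)^2+(1+\sqrt2)(1+L^2)+2\sum_i|\Phi_{\varepsilon,i}|\,\|\nabla^2F_i\|.$$
The sum tends to zero as $(x,\varepsilon)\to(x^*,0)$, and $d_k\to0$. So Lemma 3.2 applies with $\Lambda=7(1+L)^2$. This yields (4.2), because $\sqrt{\varepsilon_k}=o(\|\Phi(x^k)\|)$.

*Case 1: $\{h_k\}$ is unbounded.* By Lemma 4.1,
$$\|\Phi_{\varepsilon_k}(x^k+d_k)\|=O(h_k^{-1}+\|z^k\|)\|R_k\|. \tag{4.3}$$
Hence (3.3) holds whenever $k$ and $h_k$ are both large. Success increases $h_k$, so all later iterations are successful and $h_k\asymp q^k$. By (4.1), $\|z^{k+1}\|/\|z^k\|\to0$, and therefore $\|z^k\|=o(q^{-k})$. The first term on the right of (4.1) has norm of exact order $q^{-k}\|z^k\|$, so it dominates the remainder. This proves (i).

*Case 2: $\{h_k\}$ is bounded.* By (4.1),
$$z^{k+1}=\big[(1-\alpha_k)I+\alpha_k(I+h_kJ_k^TJ_k)^{-1}\big]z^k+O(\|z^k\|^2).$$
The matrix in brackets is symmetric, with eigenvalues at least $(1+h_k\|J_k\|^2)^{-1}$. This proves (ii). □

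**Theorem 4.3.** Under Assumption A, alternative (i) holds if $x^*$ is strictly complementary or if $n=1$.

*Proof.* Under strict complementarity, $\Phi_{\varepsilon_k}(x^k+d_k)=R_k+J_kd_k+O(\|d_k\|^2)$. The actual and predicted reductions then differ by $O(\|R_k\|\|d_k\|^2)$, while $Pred_k\ge\|d_k\|^2/(2N^2)$. Their ratio tends to 1, so all late iterations are successful.

Now let $n=1$ and $x^*=F(x^*)=0$, and suppose that $\{h_k\}$ is bounded. By (4.1), the points of $[x^k,x^k+d_k]$ have the sign and the order of magnitude of $x^k$. On this segment,
$$\Phi'_{\varepsilon_k}=\operatorname{sign}(x^k)\sqrt{1+F'(0)^2}-1-F'(0)+o(1).$$
So the two reductions differ by $o(|R_kd_k|)$, while $Pred_k\ge\frac12|R_kJ_kd_k|$. All late iterations are successful, which contradicts boundedness. □

**Theorem 4.4.** There is $c>0$, depending only on $r,\sigma,\rho,q$, such that every run with $F\in\mathcal F_m$ converges to the solution and satisfies
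$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le1-cm^2.$$

*Proof.* By Lemmas 2.1 and 3.1, the iterates and steps are bounded. So Lemma 3.2 applies with $N=4/m$ and some $\Lambda$. If (3.1) held only finitely often, then $R_k\to0$ while $\|\Phi(x^k)\|$ stayed away from zero. This would give $\|\Phi(x^k)-R_k\|/\|\Phi(x^k)\|\to1>\mu$, and (3.1) would hold again. Thus $\beta_k\to0$ and $x^k\to x^*$. Now use (4.2) with $L=1$, and Lemma 4.1. □

**Remark 4.1.** A small change, in the spirit of Refs[5-7], restores fast convergence. Whenever (3.1) holds, replace $h_{k+1}$ by $\max\{h_{k+1},1/\beta_{k+1}\}$. Lemmas 3.1 and 4.1 do not depend on the rule for $h_k$. Under Assumption A, (3.1) holds infinitely often. After a late update, (4.1) and (4.3) show that the next iteration is successful, has $\|z^{k+1}\|=O(\|z^k\|^2)$, and satisfies (3.1) again. The convergence is therefore Q-quadratic.

## 5. A region of slow convergence

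We first study a scalar recurrence. Later, $\xi$ will be the ratio of two gradient components, $s$ a scaled time step, and $u=\alpha s$. Put
$$c_0=\min\{r,1-r,\sigma\},\qquad W(\xi)=\frac{\xi^2}{1+\xi^2}.$$
Call $(\xi,s)\mapsto(\xi',s')$ a **$\zeta$-step** if there is $u\in[0,s]$ such that
$$|\xi'-(1-u)\xi|\le\zeta u|\xi|,\qquad uW(\xi)\le2-c_0, \tag{5.1}$$
and one of the following holds:

(a) $u=s$ and $s'=qs$;

(b) $s'=s/q$ and $sW(\xi)\ge c_0$. In addition, either $u=0$, or $u=\rho^ls$ for an integer $l\ge0$ and $uW(\xi)\ge\rho c_0$.

**Lemma 5.1.** There are positive constants $\omega,\zeta,\ell,B,S$, depending only on $r,\sigma,\rho,q$, with the following property. Every finite sequence of $\zeta$-steps with $1<\xi_0<2$, $s_0\le1$ and $s_0\in\omega q^{\mathbb Z}$ satisfies
$$\ell\le|\xi_k|\le B,\qquad s_k\le S. \tag{5.2}$$

*Proof.* We first choose the constants. Put
$$\gamma_0=1-q^{-1/3},\qquad \theta=\sqrt{\frac{\rho c_0}{3q}},\qquad P=\prod_{j\ge0}\max\{\gamma_0/2,\ 1-6q^{-j}\}\in(0,1).$$
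For $\gamma\in(0,\frac12)$ let $\ell=P\theta\gamma/2$ and $S=4q/\ell^2$. We claim that for small $\gamma$ there is $\omega\in[q^{1/3},q^{2/3}]$ such that
$$|1-\omega q^j\rho^l|\ge\gamma\quad\text{for all integers } j,l \text{ with } q^j\le S,\ l\ge0. \tag{5.3}$$
A pair $(j,l)$ can violate (5.3) only if $q^j\rho^l\in(1/(2q),3/2)$. This leaves $O(\log S)$ values of $j$, and $O(1)$ values of $l$ for each. Each pair excludes an interval of $\omega$ of length at most $4q\gamma$. The total excluded length is $O(\gamma\log(1/\gamma))$, which proves the claim. Fix such $\gamma$ and $\omega$, and put
$$\zeta=\min\Big\{\frac{\gamma_0}6,\frac\gamma{2S},\frac{c_0}4\Big\},\qquad B=\frac{2(1+2S)}{\sqrt{c_0}}.$$

The bounds (5.2) hold for $k=0$. Assume them up to index $k$.

*The bound on $s_{k+1}$.* Only a step (a) increases $s$. For such a step, $s_k\le2/W(\xi_k)\le4/\ell^2$, so $s_{k+1}\le S$.

*The upper bound on $|\xi_{k+1}|$.* If $|\xi_k|<2/\sqrt{c_0}$, then (5.1) gives $|\xi_{k+1}|\le B$. Otherwise $u_k\le(2-c_0)(1+c_0/4)\le2-c_0/2$. Hence $|1-u_k|+\zeta u_k\le1$ and $|\xi_{k+1}|\le|\xi_k|$.

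*The lower bound on $|\xi_{k+1}|$.* Let $j\le k$ be the last index with $|\xi_j|>\theta$. By (5.1) and (5.3), $|\xi_{j+1}|\ge\gamma\theta/2$. For $j<i\le k$ we have $W(\xi_i)\le\theta^2$. A step (b) at such an index has $s_i\ge3q$, and $u_i=0$ or $u_i\ge3$. Consequently:

- If $s_i\ge3$, then $s_{i+1}\ge3$ and $|\xi_{i+1}|\ge|\xi_i|$.
- If $s_i<3$, the step has type (a). Since $|1-s_i|\ge\gamma_0$, we get $|\xi_{i+1}|\ge\max\{\gamma_0/2,1-2s_i\}|\xi_i|$.

The indices of the second kind therefore form an initial segment of $j+1,\dots,k$, along which $s_i$ is multiplied by $q$ at each step. The product of their factors is at least $P$. Thus $|\xi_{k+1}|\ge P\gamma\theta/2=\ell$. □

We now realize this recurrence in a complementarity problem. For small $\delta,\tau>0$ put
$$M=\delta^2\begin{pmatrix}1&-\tau^3\\ \frac32\tau&\tau^2\end{pmatrix},\qquad \iota=\delta^4\tau^5.$$
Then
$$y^TMy\ge\tfrac14\delta^2(y_1^2+\tau^2y_2^2)\ge\tfrac14\delta^2\tau^2\|y\|^2. \tag{5.4}$$
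For $X\ge1$ consider the two problems

**P2:** $F(x)=M(x-x^*)$, with $x^*=(0,X)^T$;

**P3:** $F(x)=\operatorname{diag}(M,\iota^{-1})(x-x^*)$, with $x^*=(0,X,X)^T$.

Both are strongly monotone, and only the first index is degenerate.

In the rest of this section, $o(1)$ refers to $\max\{\delta,\tau\}\to0$, with no relation imposed between $\delta$ and $\tau$. All estimates are uniform in the other variables, and constants depend only on $r,\sigma,\rho,q$.

For $y\in R^2$ with $y_1,y_2>0$ define
$$G(y)=\begin{pmatrix}\varphi(y_1,(My)_1)\\-(My)_2\end{pmatrix},\qquad g=G'^TG,\qquad A(y)=\frac{y_1}{\delta\tau^3y_2}.$$

**Lemma 5.2.** On the cone $\frac12\le A\le2$ we have $\|G\|=\delta^2\tau^2y_2(1+o(1))$ and
$$g_1=\tfrac12\delta^4\tau^3y_2(1-A^{-2}+o(1)),\qquad g_2=\delta^4\tau^4y_2(1+o(1)), \tag{5.5}$$
$$g'=\delta^3\big(A^{-3}e_1e_1^T+o(1)\big). \tag{5.6}$$
If also $y_2\le2\iota$ and $\sqrt\varepsilon\le\delta^2\tau^4y_2$, then for P2, at $x=x^*+y$,
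$$\|\Phi_\varepsilon\|=\|G\|(1+o(1)),\qquad \|\Phi'_\varepsilon\|=O(\delta^2),\qquad \nabla\psi_\varepsilon=g+O(\tau g_2). \tag{5.7}$$

*Proof.* For the assertions on $G$ we may take $y_2=1$, by homogeneity. Put $a=y_1=\delta\tau^3A$ and $b=(My)_1=-\delta^2\tau^3(1-\delta A)$. Then $b/a=-(\delta/A)(1+o(1))$. By (2.1), up to a factor $1+o(1)$ in each entry,
$$G=\delta^2\begin{pmatrix}\tau^3\\-\tau^2\end{pmatrix},\qquad G'=\delta^2\begin{pmatrix}-1-\frac1{2A^2}&\tau^3\\-\frac32\tau&-\tau^2\end{pmatrix}.$$
This gives the estimate of $\|G\|$ and (5.5).

Since $\nabla^2\varphi=\varrho^{-3}(b,-a)^T(b,-a)$, the chain rule gives
$$g'=G'^TG'+G_1\varrho^{-3}\delta^4\tau^6\,(1,-a)^T(1,-a).$$
The first term is $O(\delta^4)$, and the scalar coefficient of the second is $\delta^3A^{-3}(1+o(1))$. This proves (5.6).

Finally, let $y_2\le2\iota$. Smoothing changes $G_1$ by $O(\varepsilon/y_1)=O(\delta^3\tau^5y_2)$, and its gradient by $O(\varepsilon/y_1^2)=O(\delta^2\tau^2)$. By (2.2), the second component of $\Phi_\varepsilon$ differs from $G_2$ by $O(y_2^2)$, and their gradients differ by $O(y_2)$. Multiplying out gives $\nabla\psi_\varepsilon-g=O(\iota y_2)=O(\tau g_2)$, and the other two estimates in (5.7) follow as well. □

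Put $\xi(y)=g_1(y)/g_2(y)$. By (5.5), $\xi$ is negative at $A=\frac12$ and exceeds 2 at $A=2$ when $\delta,\tau$ are small. Hence
$$\mathcal C=\{y:\ y_2>0,\ \tfrac12<A(y)<2,\ 1<\xi(y)<2\}$$
is an open cone containing a ray on which $\xi=\frac32$. For P3 we write $v=F_3(x)$. For P2 all conditions on $v$ are omitted.

**Lemma 5.3.** There are $\delta_0,C_1>0$, depending only on $r,\sigma,\rho,q$, such that the following holds for P2 and P3 when $\delta,\tau\le\delta_0$. Suppose that at some index $j$,
$$(z_1^j,z_2^j)\in\mathcal C,\qquad z_2^j<\iota,\qquad |v^j|<\iota z_2^j, \tag{5.8}$$
$$1\le h_j\le\delta^{-3},\qquad \delta^3h_j\in\omega q^{\mathbb Z}, \tag{5.9}$$
and that $\sqrt{\varepsilon_k}\le\frac12\tau^2\|\Phi(x^k)\|$ for all $k\ge j$. Then the algorithm does not terminate, $x^k\to x^*$, and for all $k\ge j$,
$$1\le h_k\le S\delta^{-3},\qquad \|z^{k+1}\|\ge(1-C_1\delta\tau^4)\|z^k\|.$$
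All trial points of these iterations have $x_1>0$. The conclusions remain true if $\varepsilon_k=0$ is allowed, or if unsuccessful iterations use $\alpha_k=0$.

*Proof.* Let $y=(z_1^k,z_2^k)^T$, $\xi_k=\xi(y)$ and $s_k=\delta^3h_k$. We prove by induction that the pairs $(\xi_k,s_k)$ are linked by $\zeta$-steps and that
$$\tfrac12\le A(y)\le2,\qquad 0<y_2\le\iota,\qquad |v^k|\le\iota y_2,\qquad h_k\ge1. \tag{5.10}$$
Assume this up to index $k$, and drop that index. Lemma 5.1 gives (5.2). Since $\xi$ is bounded, (5.5) forces $A(y)=1+o(1)$. Lemma 5.2, applied with $\varepsilon=0$, gives $\nabla\psi(x)\ne0$ and $\|\Phi(x)\|=\delta^2\tau^2y_2(1+o(1))$. Hence
$$\sqrt\varepsilon\le(\tfrac12+o(1))\delta^2\tau^4y_2.$$

*The first two coordinates.* The linear system in Step 1 is block diagonal. Let $\bar d$ consist of the first two components of $d$, and write $g_2=g_2(y)$. Since $h\delta^4\le S\delta$, (5.7) gives
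$$\bar d=-hg_2\big((\xi,1)^T+o(1)\big),\qquad \|\bar d\|=O(\delta\tau^4y_2). \tag{5.11}$$
Along $[y,y+\bar d]$, the quantity $A$ changes by $O(\tau)$ and the second coordinate decreases by $o(y_2)$. So Lemma 5.2 applies on the whole segment, with $A=1+o(1)$. For $\alpha\in[0,1]$ and $u=\alpha s$, integration of (5.6) gives
$$g(y+\alpha\bar d)=g_2\big(((1-u)\xi,\ 1)^T+u\cdot o(1)\big). \tag{5.12}$$
As $|\xi|\ge\ell$, this proves the first inequality in (5.1).

*The third coordinate.* Put $\pi(v)=\varphi_\varepsilon(X+\iota v,v)$. A full step changes $v$ by
$$\Delta=-\frac{\pi\pi'}{\pi'^2+\iota^2/h}.$$
By (2.2), for small $v,\varepsilon,\iota$ and $h\ge1$,
$$|\Delta|\le2|\pi|,\qquad v+\Delta=O(v^2+\iota^2|v|+\varepsilon). \tag{5.13}$$
Here $v+\Delta=O(\iota^2y_2)$, so
$$|v+\alpha\Delta|\le(1-\alpha/2)\iota y_2\le\iota(y_2+\alpha\bar d_2).$$
Also $\pi=O(\iota y_2)=O(\tau g_2)$. This coordinate therefore contributes $O(\tau^2g_2^2)$ to $D$ and $Pred$, and $O(\alpha\tau^2g_2^2)$ to the actual reduction.

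*The tests in Step 2.* By (3.2), (5.11) and $h\ge1$, both $D$ and $Pred$ equal $hg_2^2(1+\xi^2+o(1))$. Integrating the gradient by means of (5.7) and (5.12), we obtain
$$\frac{\psi_\varepsilon(x)-\psi_\varepsilon(x+\alpha d)}{\alpha D}=1-\tfrac12\alpha sW(\xi)+o(1),\qquad 0<\alpha\le1. \tag{5.14}$$
For an accepted step the left side is at least $c_0-o(1)$, so $uW\le2-c_0$. If the iteration is unsuccessful, then $sW\ge2(1-r)-o(1)\ge c_0$. If backtracking occurs, the rejection of $\alpha/\rho$ gives $uW/\rho\ge2(1-\sigma)-o(1)\ge c_0$. Thus the iteration is a $\zeta$-step.

An unsuccessful iteration leaves $h_{k+1}\ge c_0/(q\delta^3)\ge1$. The other conditions in (5.10) were verified above, so the induction is complete.

By (5.11) and (5.13), $\|d\|=O(\delta\tau^4y_2)$, which gives the lower bound on $\|z^{k+1}\|$. Since $h_k\ge1$, infinitely many iterations are successful. By (5.11), each of them multiplies $y_2$ by at most $1-\frac12\delta^4\tau^4$. Hence $y_2\to0$, and (5.10) gives $x^k\to x^*$. □

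## 6. Examples

It remains to reach the region (5.8) from the initialization in Step 0. We take $\delta$ from the sequence
$$\delta=(\omega q^{-i}/h_0)^{1/3},\qquad i\to\infty, \tag{6.1}$$
so that (5.9) holds for $h_0$ and for $qh_0$. By Lemma 3.1, Lemma 5.3 applies with $j=1$ if the first iteration is successful, $x^1$ satisfies (5.8), and
$$\|\Phi(x^1)\|<\tfrac12\eta\tau^2\|\Phi(x^0)\|. \tag{6.2}$$

**Theorem 6.1.** Fix any parameters of Algorithm STR and any $\vartheta\in(0,1)$. There is a strongly monotone affine mapping $F:R^3\to R^3$, whose solution $x^*$ has exactly one degenerate index, and an open set $U$ with $x^*\in\overline U$, with the following property. For every $x^0\in U$ and all choices in Step 4, the iterates converge to $x^*$, infinitely many iterations are unsuccessful, and
$$\|x^{k+1}-x^*\|\ge\vartheta\|x^k-x^*\|>0\qquad(k\ge1).$$

*Proof.* Use P3 with $X=1$ and $\tau=\delta_0$, and let $\delta\to0$ along (6.1). Constants may now depend on $\tau$ and $h_0$. Choose $(z_1^0,z_2^0)=y\in\mathcal C$ with $\xi(y)=\frac32$ and $y_2\le\iota/2$. Choose $x_3^0$ so that $v^0=\delta^{3/2}y_2$. Then $\beta_0$ and $\|R_0\|$ have exact order $\delta^{3/2}y_2$, and $\varepsilon_0=O(\delta^3y_2^2)$.

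Since $\varepsilon_0/y_1=O(\delta^2y_2)$ and $\varepsilon_0/y_1^2=O(\delta)$, the first two components of $R_0$ are $O(\delta^2y_2)$, and the corresponding block of $J_0$ is $O(\delta)$. Hence $\|\bar d_0\|=O(\delta^3y_2)$. By (5.5) and (5.6), this step changes $A$ and $\xi$ by $O(\delta^2)$. As $A(y)$ is close to 1, we get $y+\bar d_0\in\mathcal C$. By (5.13), the new value of $v$ is $O(\delta^3\iota y_2)$. Thus $x^0+d_0$ satisfies (5.8).

At this point both $\Phi$ and $\Phi_{\varepsilon_0}$ are $O(\delta^2y_2)$. For small $\delta$, therefore, (3.3) holds strictly, (6.2) holds, and $C_1\delta\tau^4\le1-\vartheta$. Lemma 5.3 gives the convergence and the lower bound. It also shows that $h_k$ is bounded, so infinitely many iterations are unsuccessful.

The conditions imposed on the first iteration are open in $x^0$, and $y_2$ may be arbitrarily small. This gives $U$. □

**Remark 6.1.** The mapping in Theorem 6.1 is a $P_0$ function and $\psi$ has bounded level sets. By Lemma 2.1 the solution is regular and the matrices in Step 1 are uniformly positive definite. So Assumptions A1 and A2 of Ref[1] hold, and its Lemma 5.4, which asserts that all late iterations are successful, fails. The proof of that lemma takes the difference of the actual and predicted reductions to be $o(\|d_k\|^2)$. Formula (5.14) shows that it need not be.

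Theorem 5.5 of Ref[1] formally also requires that infinitely many iterations immediately following an update in Step 4 be successful. Ref[1] deduces this from Lemma 5.4. Our example can be made to satisfy it too. The same $F$ and $U$ work for all $\eta\in[\frac12,1)$, and by Lemma 2.1 the bound (4.2) can be taken independent of $\eta$. If $\eta$ exceeds that bound, then (3.1), which holds infinitely often, holds at every late iteration. Infinitely many of these are successful. All hypotheses of Theorem 5.5 then hold, and its conclusion fails.

The next example shows that Theorem 4.4 is sharp. Its restriction on $r$ is used only in the first iteration, and it includes the value $r=0.01$ used in Ref[1].

**Theorem 6.2.** Fix any parameters of Algorithm STR with $r\le0.95$. There are $C,m_0>0$ such that, for every $m\in(0,m_0]$, there exist a $C^\infty$ mapping $F\in\mathcal F_m$ on $R^2$, affine near its solution $x^*$, and a nonempty open set of starting points from which, for all choices in Step 4,
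$$\|x^{k+1}-x^*\|\ge(1-Cm^2)\|x^k-x^*\|>0\qquad(k\ge1).$$
Consequently, the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all runs with $F\in\mathcal F_m$ lies between $1-Cm^2$ and $1-cm^2$.

*Proof.* Let $X=h_0+1$, $x^*=(0,X)^T$ and
$$F(x)=M(x-x^*)+f(x_1)e_1.$$
Here $f$ is a $C^\infty$ function with $0\le f'\le\frac34$, $f=0$ on $[-\frac14,\infty)$, $f(-1)=-\frac12$ and $f'(-1)=p$. Such a function exists for every $p\in[0,\frac34]$, because $\frac12<\frac9{16}$. Start from $x^0=(-1,X+t)^T$ with $|t|\le1$. The vector
$$T(p,t)=x^0+d_0-x^*$$
depends on $f$ only through $p$, and it is continuous in $(p,t,M)$.

First evaluate these formulas at $M=0$. Then $\beta_0=(3+\sqrt5)/2$ and $\varepsilon_0\le\beta_0^2/64<\frac19$. Hence $\varrho=(\frac54+2\varepsilon_0)^{1/2}\in(1.1,1.25)$. The matrix $J_0$ is diagonal, and
$$T_1=-1+\frac{\varrho+\frac32}{\chi+1/(h_0\chi)},\qquad \chi=1+\frac1\varrho+p\Big(1+\frac1{2\varrho}\Big).$$
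The numerator lies in $(2.6,2.75)$. The denominator is below $2.5$ for $p=0$ and above $2.85$ for $p=\frac34$. So $T_1$ has opposite strict signs on these two sides of the rectangle $[0,\frac34]\times[-1,1]$.

The second component of $d_0$ has absolute value at most $h_0\varepsilon_0/(X+t)<\frac19$. So $T_2$ has opposite strict signs on the sides $t=\pm1$. Finally,
$$\frac{\psi_{\varepsilon_0}(x^*)}{\psi_{\varepsilon_0}(x^0)}\le\frac{2/9+1/81}{2.6^2}<0.04.$$

By uniform continuity, for all sufficiently small $M$ and $y$, the mapping $T-y$ has the same signs on the four sides. Throughout the rectangle we also have $\beta_0>2$ and
$$\psi_{\varepsilon_0}(x^*+y)<0.05\,\psi_{\varepsilon_0}(x^0).$$
The Poincaré–Miranda theorem gives $(p,t)$ with $T(p,t)=y$. By (3.3), the first iteration is then successful, and $x^1=x^*+y$.

Now fix $\delta\le\delta_0$ from (6.1), so small that this argument applies and $\|M\|\le\frac14$ for all $\tau\le\delta_0$. For small $m$ put $\tau=2\sqrt m/\delta\le\delta_0$. By (5.4), $F\in\mathcal F_m$. Choose $y\in\mathcal C$ small enough for the argument above, with $y_2<\iota$ and $\|\Phi(x^*+y)\|<\eta\tau^2$. Then choose $p$ and $t$ with $T(p,t)=y$.

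Conditions (5.8) and (6.2) hold, and for this $F$ they persist, together with the success of the first iteration, under small changes of $x^0$. Since $F$ agrees with P2 where $x_1>0$, Lemma 5.3 applies. Its factor is
$$1-C_1\delta\tau^4=1-16C_1\delta^{-3}m^2,$$
and $\delta$ is independent of $m$. The last assertion follows with Theorem 4.4. □

**Remark 6.2.** Neither the smoothing nor the line search causes the slow convergence. Take $\varepsilon_k\equiv0$, and let unsuccessful iterations use either the line search or $\alpha_k=0$. This is the Levenberg–Marquardt method for $\Phi(x)=0$ with a ratio test and update factor $q$. Lemma 5.3 applies to the $2\times2$ linear problem P2 with $j=0$. It gives the same lower bound $1-Cm^2$, for every $r\in(0,1)$ and all starting points in $x^*+\mathcal C$ close to $x^*$.

By Theorem 4.3, neither the dimension in Theorem 6.2 nor the number of degenerate indices can be reduced. The examples are worst cases, and their open sets of starting points may be small. The nonresonance argument also uses the fact that $h_k$ stays in one geometric progression, so it does not cover rules with arbitrary unrelated factors for increase and decrease.
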